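\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bB}{\mathbb B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
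\newcommand{\sS}{\mathsf S}
\newcommand{\sD}{\mathsf D}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf The Exact Smoothness Constant of Wasserstein\\ Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast convergence guarantees for Wasserstein-regularized distributionally robust optimization usually require the penalty $\lambda$ to exceed the smoothness constant $L$ of the loss. We determine the best Lipschitz constant for the gradient of the worst-case value function, for every penalty and every reference distribution $\bP$. Over $L$-smooth losses that are $G$-Lipschitz in the data, it equals $L$ if $\lambda\ge L$, and $L+\lambda^{-1}L(L-\lambda)\,\sS$ if $\lambda<L$. Here $\sS$ is the largest $\bP$-average divergence of a Brenier map that moves no point farther than $G/\lambda+G/L$. We show that $\sS$ is finite exactly when $\bP$ is dominated by the diffusion term of a stationary Fokker--Planck equation. A density of bounded variation is sufficient, a density in $L^{d/(d-1)}$ is necessary, and Gaussian references give a closed form. Consequently, for such references, $\mathcal O(\varepsilon^{-2})$ inexact inner maximizations yield an $\varepsilon$-stationary point at any penalty. On compact sample spaces the same holds for the alternating Jordan--Kinderlehrer--Otto scheme, whose step size must then be of order $1/\varepsilon$ in the worst case.
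\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) trains a model against an adversary who may alter the data distribution. When alterations are priced by optimal transport \cite{SND18,BM19,GK23}, the training problem takes the form
\begin{equation}\label{P}\tag{P}
\min_{\phi\in\Phi}\cV(\phi),\qquad
\cV(\phi):=\max_{\Q\in\mathcal P_2}\Big\{\E_{z\sim\Q}[\ell(\phi,z)]-\frac\lambda2\cW_2^2(\Q,\bP)\Big\}.
\end{equation}
Here $\bP$ is a reference distribution on $\R^d$, the parameter set $\Phi\subseteq\R^m$ is closed and convex, $\ell$ is the loss, and $\lambda>0$ is the penalty. A maximizer $\Q$ is called a least favorable distribution (LFD).

The speed of first-order methods for \eqref{P} depends on whether $\cV$ has a Lipschitz gradient. Sinha, Namkoong and Duchi \cite{SND18} proved that it does when the penalty makes the inner problem strongly concave. Zhu, Zhu and Xie \cite{ZZX24} studied \eqref{P} over continuous distributions, with inner updates given by the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO98}. For an $L$-smooth loss and $\lambda>L$, their Lemma~4.3 gives
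\begin{equation}\label{eq:old}
\Lip(\nabla\cV)\le \frac{L(3\lambda-2L)}{\lambda-L},
\end{equation}
which leads to an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations. For general $\lambda$, their guarantee is $\mathcal O(\varepsilon^{-4})$ and concerns the Moreau envelope of $\cV$. Cheng et al.\ \cite{CXZZ25} obtain smoothness under a pointwise Polyak--\L ojasiewicz condition with a unique maximizer. In each of these smoothness results, the worst-case transport map is Lipschitz.

However, the penalties used in practice are typically far below $L$ \cite{ASS26}, and the worst-case map can then jump. In this regime, existing work treats $\cV$ as nonsmooth \cite{ZZX24,ASS26}, replaces it by an entropic surrogate \cite{WGX21,LKMX25}, or seeks stationary points of the minimax function instead \cite{CXZZ25}. Moreover, \eqref{eq:old} does not depend on $\bP$, so it shows no benefit from the continuous setting that motivates \cite{ZZX24}. This leads to the following question:
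\begin{center}
\emph{How smooth is $\cV$, as a function of the penalty and of the reference distribution?}
\end{center}

In this paper, we answer it with an identity. Over all $L$-smooth losses that are $G$-Lipschitz in the data,
\begin{equation}\label{eq:main}
\sup_\ell\ \Lip(\nabla\cV)=
\begin{cases}
L,&\lambda\ge L,\\[1mm]
L+\dfrac{L(L-\lambda)}{\lambda}\;\sS_{G/\lambda+G/L}(\bP),&\lambda<L,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:S}
\sS_R(\bP):=\sup\Big\{\int\Delta u\dd\bP:\ u\in C^2(\R^d)\text{ convex},\ \|\nabla u(x)-x\|\le R\text{ for all }x\Big\}.
\end{equation}
We then characterize the references for which $\sS_R(\bP)$ is finite. All of them have densities, and they include every density of bounded variation. For these references $\cV$ is smooth at every penalty, however many local maxima the inner problem has. For every other reference, the constant jumps from $L$ to $+\infty$ as $\lambda$ falls below $L$. Finally, we extend the $\mathcal O(\varepsilon^{-2})$ iteration bounds of \cite{ZZX24} to all penalties and determine how large the JKO step must be.

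The idea that a density stabilizes a nonconcave maximization has precedents. The closest is in online learning. Building on \cite{AGH19}, Suggala and Netrapalli \cite{SN20} proved that a minimizer over a bounded set, perturbed by a linear term with independent exponential coordinates, is Lipschitz stable in expectation. Their estimate implies smoothness of $\cV$ for that reference on a bounded sample space. For linear losses, the trace of the Hessian appears in the analysis of perturbations in \cite{ALST14}. In optimal transport, the semi-discrete dual functional is known to be smooth under regularity assumptions on the source \cite{KMT19}. The mass of the Laplacian is used in \cite{CDM24} to control the singular sets of convex functions. This gives H\"older stability estimates for bounded densities; see also \cite{CPP26} and the work of M\'erigot discussed there. These results are sufficient conditions. To our knowledge, neither an exact constant nor a necessary and sufficient condition on the reference was known.

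\subsection{Organization}
Section~\ref{sec:exact} states the exact smoothness constant, and Section~\ref{sec:ref} identifies the references for which it is finite. Section~\ref{sec:alg} derives the algorithmic consequences, and Section~\ref{sec:con} concludes. The Appendices contain basic facts and all proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\bB_R$ for the closed centered ball of radius $R$ in $\R^d$, and $|\bB_R|$ for its volume. The set $\mathcal P_2$ consists of the probability measures on $\R^d$ with finite second moment, and $\bP\in\mathcal P_2$ throughout. The Wasserstein distances of orders one and two are $\cW_1$ and $\cW_2$. A function is \emph{$L$-smooth} if its gradient exists and is $L$-Lipschitz. We set $\Lip(\nabla\cV)=\infty$ if $\cV$ is not differentiable. The total variation of a vector measure $b$ is $\|b\|_{\rm TV}$, and $Dp$ is the distributional gradient of $p\in BV(\R^d)$. For symmetric matrices, $M:A=\tr(MA)$. For a random vector, $\Var y=\E\|y-\E y\|^2$.

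\section{Smoothness of the Worst-Case Value Function}\label{sec:exact}

We work with the joint smoothness condition of \cite[Assumption~4.1]{ZZX24}, together with a bound on the sensitivity of the loss to the data.

\begin{definition}[Loss class]
For $L,G>0$, the class $\cL(L,G)$ consists of the $L$-smooth functions $\ell:\R^m\times\R^d\to\R$ with $\|\nabla_z\ell\|\le G$ everywhere. We write
\[
\Lambda:=\sup_{\ell\in\cL(L,G)}\Lip(\nabla\cV),
\]
where $\cV$ is regarded as a function on $\R^m$.
\end{definition}

\begin{theorem}[Exact smoothness constant]\label{thm:main}
Let $m,d\ge1$, $L,G,\lambda>0$ and $\bP\in\mathcal P_2$. If $\lambda\ge L$, then $\Lambda=L$. If $\lambda<L$, then
\[
\Lambda=L+\frac{L(L-\lambda)}{\lambda}\;\sS_{G/\lambda+G/L}(\bP),
\]
where both sides may be infinite.
\end{theorem}

The case $\lambda\ge L$ is elementary, and it already removes the singularity in \eqref{eq:old}. The mechanism for $\lambda<L$ is as follows. The worst-case map jumps across interfaces, and a change in $\phi$ moves these interfaces. The mass swept by an interface contributes to the change in $\nabla\cV$ in proportion to the length of the jump. Since the map is the gradient of a convex function, its divergence records all jumps without cancellation.

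For the upper bound, we turn this picture into a pointwise inequality between a second derivative in $\phi$ and a Laplacian in the data. For the lower bound, we take a competitor $u$ in \eqref{eq:S} and break $\nabla u$ into small jumps along a lattice aligned with the eigenvectors of $\nabla^2u$. We color the lattice as a checkerboard and let one scalar parameter favor one color over the other. All interfaces then move at once, which produces the full trace of $\nabla^2u$.

\begin{remark}[Dependence on the dimensions]
The constant does not depend on the number $m$ of parameters. Taking $u=\frac12\|x\|^2$ shows that $\sS_R(\bP)\ge d$. Hence, for fixed $\lambda<L$, growth at least linear in the data dimension is unavoidable for every reference.
\end{remark}

\begin{remark}[Wasserstein balls]
By strong duality \cite{BM19,GK23}, the worst-case loss over $\{\Q:\frac12\cW_2^2(\Q,\bP)\le\delta\}$ equals $\inf_{\lambda\ge0}\{\lambda\delta+\cV_\lambda(\phi)\}$, where $\cV_\lambda$ is the value function with penalty $\lambda$. Suppose that for all $\phi$ the infimum can be restricted to $\lambda\ge\lambda_0>0$. The right side of \eqref{eq:main} is nonincreasing in $\lambda$, infima preserve weak concavity, and suprema preserve weak convexity. The constrained objective is therefore smooth with the constant \eqref{eq:main} evaluated at $\lambda_0$.
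\end{remark}

\section{Characterization of the Reference Distributions}\label{sec:ref}

We now determine when $\sS_R(\bP)$ is finite, starting from the dual of \eqref{eq:S}.

\begin{definition}[Dominating diffusion]
A \emph{dominating diffusion} for $\bP$ is a pair $(A,b)$ of finite measures on $\R^d$, with values in symmetric matrices and in $\R^d$ respectively, such that $A-I\bP$ is positive semidefinite and
\begin{equation}\label{eq:FP}
\int\nabla^2w:\mathrm dA+\int\nabla w\cdot\mathrm db=0\qquad\text{for all }w\in C_c^\infty(\R^d).
\end{equation}
\end{definition}

Condition \eqref{eq:FP} is the weak form of the stationary Fokker--Planck equation $\sum_{i,j}\partial_i\partial_jA_{ij}=\operatorname{div}b$.

\begin{prop}[Dual formula]\label{prop:dual}
For every $R>0$,
\[
\sS_R(\bP)=\min\big\{\tr A(\R^d)+R\|b\|_{\rm TV}:\ (A,b)\text{ is a dominating diffusion for }\bP\big\},
\]
with $\min\emptyset=\infty$. Moreover, the supremum in \eqref{eq:S} is unchanged if one requires $u-\frac12\|\cdot\|^2\in C_c^\infty(\R^d)$.
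\end{prop}

\begin{theorem}[Characterization]\label{thm:char}
Fix $0<\lambda<L$ and $G>0$. The following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] for every $\ell\in\cL(L,G)$, the function $\cV$ has a Lipschitz gradient on $\R^m$;
\item[{\rm(ii)}] $\sS_R(\bP)<\infty$ for one, and then every, $R>0$;
\item[{\rm(iii)}] $\bP$ has a dominating diffusion.
\end{enumerate}
\end{theorem}

In particular, the class of admissible references is the same for all penalties below the threshold. The next result places it between two classical function spaces.

\begin{prop}[Necessary and sufficient regularity]\label{prop:bounds}
Let $R>0$.
\begin{enumerate}
\item[{\rm(i)}] If $\sS_R(\bP)<\infty$, then $\bP$ has a density $p$, and
\[
\sS_R(\bP)\ge d+R\,d\,|\bB_1|^{1/d}\,\|p\|_{L^{d/(d-1)}},
\]
where $d/(d-1)=\infty$ if $d=1$.
\item[{\rm(ii)}] If $\bP$ has a density $p\le\bar p$ with $\bar p\in BV(\R^d)$, then $\sS_R(\bP)\le d\|\bar p\|_{L^1}+R\|D\bar p\|_{\rm TV}$.
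\item[{\rm(iii)}] If $\bP$ has a radial, nonincreasing density $p\in BV(\R^d)$, then $\sS_R(\bP)=d+R\|Dp\|_{\rm TV}$.
\item[{\rm(iv)}] There is a compactly supported density that lies in $L^q$ for all $q<\infty$ and has $\sS_R(\bP)=\infty$.
\end{enumerate}
\end{prop}

Part (ii) covers all bounded densities with compact support. In dimension one, a compactly supported reference is thus admissible if and only if it has a bounded density. Part (i) also shows that $\Lambda\to\infty$ as $G\to\infty$ when $\lambda<L$, so the bound on $\nabla_z\ell$ cannot be dropped. Its proof follows the mass transportation proof of the Sobolev inequality \cite{CNV04}, and the same exponent is familiar from the regularity theory of invariant measures \cite{BKR01}.

\begin{example}[Gaussian references and noise augmentation]
Let $\bP=\mathcal N(0,\sigma^2I)$ and $Z\sim\mathcal N(0,I)$. Then $\|Dp\|_{\rm TV}=\E\|Z\|/\sigma\le\sqrt d/\sigma$, and for $\lambda<L$ we obtain
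\[
\Lambda=L+\frac{L(L-\lambda)}{\lambda}\,d+\frac{L^2-\lambda^2}{\lambda^2}\cdot\frac{G\,\E\|Z\|}{\sigma}.
\]
Convolution does not increase $\|Dp\|_{\rm TV}$. The same expression therefore bounds $\Lambda$ for every reference $\bP_0*\mathcal N(0,\sigma^2I)$, including any data set augmented with Gaussian noise. Without the noise, an empirical reference has $\Lambda=\infty$.
\end{example}

\section{Oracle Complexity and Alternating Scheme}\label{sec:alg}

Write $\cH(\phi,\Q):=\E_\Q[\ell(\phi,\cdot)]-\frac\lambda2\cW_2^2(\Q,\bP)$. Algorithm~\ref{alg} contains two methods of \cite{ZZX24}. The choice $\gamma=\infty$ gives their elimination scheme, and a finite $\gamma$ gives their alternating scheme with a projection added.

\begin{algorithm}[h]
\caption{Projected Gradient Descent with Inexact JKO Updates}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\phi_0\in\Phi$, $\Q_0$, step sizes $\eta>0$ and $\gamma\in(0,\infty]$, tolerance $\epsilon\ge0$
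\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE Choose $\Q_{k+1}$ maximizing $\cH(\phi_k,\Q)-\frac1{2\gamma}\cW_2^2(\Q,\Q_k)$ up to an additive error $\epsilon$
\STATE $\phi_{k+1}:=\proj_\Phi\big(\phi_k-\eta\nabla_\phi\cH(\phi_k,\Q_{k+1})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We assume that $\mathcal G_0:=\cV(\phi_0)-\inf_\Phi\cV$ is finite. With $N_\Phi$ the normal cone, we measure stationarity by
\[
\mathcal R_K:=\min_{1\le k\le K}\dist\big(0,\nabla\cV(\phi_k)+N_\Phi(\phi_k)\big).
\]

\begin{theorem}[Elimination scheme at any penalty]\label{thm:elim}
Let $\ell\in\cL(L,G)$ and $\lambda>0$, and suppose that $\Lambda<\infty$. Then Algorithm~\ref{alg} with $\gamma=\infty$ and $\eta=1/\Lambda$ satisfies
\[
\mathcal R_K\le4\sqrt{\Lambda\mathcal G_0/K}+10\sqrt{\Lambda\epsilon}.
\]
\end{theorem}

Thus $\mathcal O(\varepsilon^{-2})$ inner maximizations with $\epsilon=\mathcal O(\varepsilon^2)$ suffice. For $\lambda<L$, the guarantee of \cite[Theorem~2.5]{ZZX24} uses $\mathcal O(\varepsilon^{-4})$ calls to the same oracle at the same order of accuracy.

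For the alternating scheme we use a compact sample space. This does not change $\cV$ when the LFDs are supported in a fixed compact set, as in \cite[Assumption~4.1]{ZZX24}.

\begin{assumption}\label{ass}
The distributions $\Q$ in \eqref{P} and in Algorithm~\ref{alg} are restricted to a compact set $\cX\subseteq\bB_R$, and $S:=\sS_R(\bP)-d<\infty$. The loss is continuous on $\R^m\times\cX$ and differentiable in $\phi$, with
\[
\|\nabla_\phi\ell(\phi,z)-\nabla_\phi\ell(\phi',z')\|\le L\big(\|\phi-\phi'\|+\|z-z'\|\big).
\]
\end{assumption}

The following lemma takes the place of strong concavity along generalized geodesics. Its first estimate extends the stability bound of \cite{SN20} to all admissible references.

\begin{lemma}[Stability of the LFD]\label{lem:lfd}
Under Assumption~\ref{ass}, for every $\lambda>0$ the LFD $\Q^*(\phi)$ is unique, and for all $\phi,\phi'$ and all $\Q$ on $\cX$,
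\[
\cW_1(\Q^*(\phi),\Q^*(\phi'))\le\frac{LS}{\lambda}\|\phi-\phi'\|,\qquad
\cV(\phi)-\cH(\phi,\Q)\ge\frac{\lambda}{2S}\cW_1^2(\Q,\Q^*(\phi)).
\]
Moreover, $\nabla\cV(\phi)=\nabla_\phi\cH(\phi,\Q^*(\phi))$, and $\cV$ is $\Lambda'$-smooth with $\Lambda':=L+L^2S/\lambda$.
\end{lemma}

\begin{theorem}[Alternating scheme at any penalty]\label{thm:alt}
Under Assumption~\ref{ass}, for all $\lambda,\gamma>0$, Algorithm~\ref{alg} with $\eta=1/\Lambda'$ satisfies
\[
\mathcal R_K\le4\sqrt{\frac{\Lambda'\mathcal G_0}{K}}+\frac{20LRS}{\lambda\gamma}+5L\sqrt{\frac{2S\epsilon}{\lambda}}.
\]
Conversely, whenever $\lambda\gamma\ge1$, there are an instance with $L=R=S=1$ and an initialization for which the exact scheme has $\mathcal R_K=1/(\lambda\gamma)$ for all $K$ and all $\eta$.
\end{theorem}

\begin{remark}
One JKO step per iteration therefore gives $\mathcal O(\varepsilon^{-2})$ steps in total, provided that $\gamma$ is of order $1/\varepsilon$. In contrast with the strongly concave case \cite[Theorem~4.5]{ZZX24}, no fixed finite $\gamma$ works for all accuracies. We stress that Theorems~\ref{thm:elim} and~\ref{thm:alt} count oracle calls whose accuracy is measured in objective value. Below the threshold each call is a global nonconcave maximization, and we make no claim about its cost.
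\end{remark}

\section{Conclusions}\label{sec:con}
We have computed the smoothness constant of Wasserstein-regularized DRO exactly. Above the threshold $\lambda=L$, the reference distribution plays no role. Below it, the reference enters through the single quantity $\sS_R(\bP)$, and a sufficiently regular density gives the outer problem the smoothness usually obtained from strong concavity. It would be interesting to find the analogue of \eqref{eq:main} for other transport costs, and to determine how much of this smoothness is retained by a large sample from $\bP$.

\appendix

\section{Definitions and Basic Facts}

A function $g$ is \emph{$L$-weakly convex} if $g+\frac L2\|\cdot\|^2$ is convex, and \emph{$L$-weakly concave} if $-g$ is $L$-weakly convex. A finite function on a Euclidean space is $L$-smooth if and only if it has both properties. For a function of one real variable, we set
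\[
\sD_hg:=\frac{g(h)+g(-h)-2g(0)}{h^2}.
\]
For $\lambda>0$, the envelope of $f$ in the data variable is
\[
f^{[\lambda]}(\phi,x):=\sup_{z\in\R^d}\Big\{f(\phi,z)-\frac\lambda2\|z-x\|^2\Big\}.
\]
This operation preserves Lipschitz constants in the data and weak convexity in $\phi$. It satisfies $(f^{[a]})^{[a']}=f^{[\lambda]}$ whenever $1/a+1/a'=1/\lambda$.

\begin{fact}[cf.\ {\cite[Proposition~1]{SND18}}]\label{fact}
For $\ell\in\cL(L,G)$ we have $\cV(\phi)=\int\ell^{[\lambda]}(\phi,x)\dd\bP(x)$. The LFDs are the laws of $z$ over random pairs $(x,z)$ in which $x\sim\bP$ and $z$ almost surely attains $\ell^{[\lambda]}(\phi,x)$. The same holds for a continuous loss when $z$ and $\Q$ are restricted to a compact set.
\end{fact}

Indeed, one inequality follows by integrating over an optimal coupling of $\bP$ and $\Q$, and the other by a measurable selection of maximizers.

\section{Proofs for Section \ref{sec:exact}}

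When $\lambda<L$, we use the constants $\mu,\kappa,c$ defined by
\begin{equation}\label{eq:const}
\frac1\mu=\frac1\lambda-\frac1L,\qquad
\frac1\kappa=\frac1\lambda+\frac1L=\frac1\mu+\frac2L,\qquad
c=\frac{L(L-\lambda)}\lambda=\frac{L^2}\mu .
\end{equation}
In this notation the claim is $\Lambda=L+c\,\sS_{G/\kappa}(\bP)$.

\subsection*{Proof of Theorem \ref{thm:main}: upper bound}
The function $\cV$ is $L$-weakly convex, so only its weak concavity has to be estimated. Restricting $\phi$ to a line, we may assume that $m=1$ and write $\phi=t$.

If $\lambda\ge L$, then $\ell(t,z)-\frac L2t^2-\frac\lambda2\|z-x\|^2$ is jointly concave in $(t,z)$. Its supremum over $z$ is concave in $t$, so $\cV$ is $L$-smooth. The loss $\frac L2\|\phi\|^2$ gives equality. From now on, let $\lambda<L$.

\emph{Step 1: factorization at the threshold.} Put $f=\ell^{[L]}$, so that $\ell^{[\lambda]}=f^{[\mu]}$. The function $f(t,y)$ is $G$-Lipschitz in $y$ and, by the preceding paragraph, $L$-smooth in $t$. Let $\tilde\ell=\ell+\frac L2(t^2+\|z\|^2)$, which is convex. Substituting $z=y/2+e$ gives
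\[
F(t,y):=f(t,y)+\frac L2t^2+\frac L4\|y\|^2=\sup_e\big\{\tilde\ell(t,y/2+e)-L\|e\|^2\big\},
\]
so $F$ is jointly convex. We use only these three properties of $f$. Convolution with an even mollifier of radius $\delta$ preserves them and changes $f$ by at most $G\delta+L\delta^2/2$. We may therefore assume that $f\in C^\infty$.

Since $\nabla^2F\succeq0$ and $\partial_t^2F\le2L$, we have $\langle\nabla_y\partial_tF,e\rangle^2\le2L\,e^\top\nabla_y^2F\,e$ for all $e$. Integrating along a segment and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coco}
\big(\partial_tf(t,y)-\partial_tf(t,y')\big)^2\le2L\,\langle\nabla_yF(t,y)-\nabla_yF(t,y'),\,y-y'\rangle .
\end{equation}

\emph{Step 2: a differential inequality.} We replace the maximum by a soft maximum, whose second derivatives are covariances, as in \cite{CP23}. For $\epsilon>0$, let
\[
v(t,x):=\epsilon\log\int\exp\Big(\frac{f(t,y)-\frac\mu2\|y-x\|^2}{\epsilon}\Big)\dd y .
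\]
Expectations below refer to the probability density in $y$ proportional to the integrand, and $\bar y=\E y$. By \eqref{eq:coco}, $\partial_tf$ grows at most linearly in $y$, so we may differentiate under the integral:
\begin{equation}\label{eq:cov}
\partial_t^2v=\E\,\partial_t^2f+\frac{\Var(\partial_tf)}\epsilon,\qquad
\Delta_xv=\frac{\mu^2}\epsilon\Var y-\mu d .
\end{equation}
Integration by parts gives $\E\langle\nabla_yf-\mu(y-x),y-\bar y\rangle=-\epsilon d$. Averaging \eqref{eq:coco} over two independent copies of $y$, we obtain
\[
\Var(\partial_tf)\le2L\,\E\langle\nabla_yF,y-\bar y\rangle=2L\Big[\Big(\mu+\frac L2\Big)\Var y-\epsilon d\Big].
\]
Together with \eqref{eq:cov} and \eqref{eq:const}, this yields
\begin{equation}\label{eq:diffineq}
\partial_t^2v\le L+2L\Big[\Big(1+\frac L{2\mu}\Big)\Big(d+\frac{\Delta_xv}\mu\Big)-d\Big]=L+c\,\Delta u_t,
\qquad u_t(x):=\frac{\|x\|^2}2+\frac{v(t,x)}\kappa .
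\end{equation}

\emph{Step 3: $u_t$ is a competitor in \eqref{eq:S}.} The substitution $y=x+e$ shows that $v$ is $G$-Lipschitz in $x$, so $\|\nabla u_t(x)-x\|\le G/\kappa$. Next substitute $y=\vartheta x+e$ with $\vartheta=\mu/(\mu+L/2)$. Since $f$ is $\frac L2$-weakly convex in $y$, the function
\[
x\mapsto f(t,\vartheta x+e)-\frac\mu2\|e-(1-\vartheta)x\|^2
\]
is weakly convex with constant $\vartheta^2L/2+(1-\vartheta)^2\mu=\kappa$. Integrals of log-convex functions are log-convex, so $u_t$ is convex.

Now use $\sD_hg=\int_{-1}^1(1-|s|)\,g''(sh)\dd s$, the bound \eqref{eq:diffineq} and Tonelli's theorem. For all $t_0$ and $h>0$,
\[
\int\sD_h\,v(t_0+\cdot,x)\dd\bP(x)\le L+c\,\sS_{G/\kappa}(\bP).
\]
As $\epsilon\to0$, Laplace's principle gives $v\to f^{[\mu]}$ pointwise. These functions are all $G$-Lipschitz in $x$, so their $\bP$-integrals converge. Hence every second difference of $\cV$ obeys the same bound, and $\cV$ is weakly concave with constant $L+c\,\sS_{G/\kappa}(\bP)$.\qed

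\subsection*{Auxiliary Lemmas for the Lower Bound}
Let $\lambda<L$. To a symmetric matrix $B\succ0$, we associate the commuting matrices
\begin{equation}\label{eq:mat}
H=\kappa(B-I),\qquad J=I+H/\lambda,\qquad C=HJ^{-1},\qquad N=\lambda I-C=\lambda J^{-1}.
\end{equation}
Since $J\succ(1-\kappa/\lambda)I=(\kappa/L)I$, we have $0\prec N\prec(\lambda+L)I$, and hence $-LI\prec C\prec\lambda I$.

Suppose that $\omega(t,z)$ is continuous and periodic in $z$ with respect to a lattice $\Gamma$ of full rank. For $N'\succ0$, define
\[
\cM_\omega(t,N'):=\E_\theta\max_{y\in\R^d}\Big\{\omega(t,\theta+y)-\frac12y^\top N'y\Big\},
\]
where $\theta$ is uniform on $\R^d/\Gamma$. The maximizers are bounded locally uniformly in $N'$, so $\cM_\omega$ is continuous in $N'$.

The first lemma treats a constant Hessian. It extends lattice data to an $L$-smooth function by a convex hull construction, in the manner of smooth interpolation \cite{THG17}.

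\begin{lemma}[Checkerboard cell]\label{lem:cell}
For every $B\succ0$ and $\delta>0$, there is a Lipschitz function $\omega:\R\times\R^d\to\R$, periodic in $z$, such that $\omega(t,z)-\frac L2t^2+\frac12z^\top Cz$ is $L$-smooth and
\[
\sD_1\cM_\omega(\cdot,N)>2L+c\tr B-\delta .
\]
\end{lemma}

\begin{proof}
After a rotation, $B$ is diagonal. Let $\beta=\sqrt{1-2\kappa/L}>0$, so that $L^2\beta^2/\kappa=c$. Fix $\alpha\in(0,\beta)$ and $r>0$ with $\alpha^2+4\alpha r\le\beta^2$. Put $M=\kappa(I-B^{-1})$. For $n\in\Z^d$ and $|s|\le r$, define
\[
\sigma_n=\frac\alpha2(-1)^{n_1+\dots+n_d},\qquad
a_n=\frac12n^\top Mn,\qquad
\varrho(n,s)=a_n+\frac L4\big(\sigma_n^2+2\sigma_ns-\|n\|^2\big).
\]
Let $\pi$ range over the finitely supported laws of $(n,s)$. Bars denote means under $\pi$, and $W=(\bar\sigma+\bar s,\bar n)\in\R\times\R^d$. For $\zeta=(t,z)$, set
\begin{equation}\label{eq:psi}
\psi(\zeta):=\sup_\pi\Big\{\E_\pi\varrho+\frac L4\|W\|^2-\frac L2\|\zeta-W\|^2\Big\}.
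\end{equation}
Expanding the squares gives
\begin{equation}\label{eq:psi2}
\psi(t,z)=-\frac L2t^2+\sup_\pi\Big\{\E_\pi a_n-\frac L2\|z-\bar n\|^2+\Xi(t,\pi)\Big\},
\end{equation}
where
\[
\Xi(t,\pi)=\frac L4\big[\Var\sigma_n+2\Cov(\sigma_n,s)-\Var n\big]+Lt(\bar\sigma+\bar s)-\frac L4\bar s^2 .
\]

\emph{Step 1: the envelope of $\psi$.} Taking the $\lambda$-envelope in \eqref{eq:psi2} replaces $-\frac L2\|z-\bar n\|^2$ by
\[
-\frac\kappa2\|x-\bar n\|^2=-\frac\kappa2\E_\pi\|x-n\|^2+\frac\kappa2\Var n .
\]
With $(n',s')$ an independent copy of $(n,s)$, the variance and covariance terms then add up to
\[
\frac L8\,\E\big[(\sigma_n-\sigma_{n'})^2+2(\sigma_n-\sigma_{n'})(s-s')-\beta^2\|n-n'\|^2\big].
\]
The integrand is zero if $n=n'$, and at most $\alpha^2+4\alpha r-\beta^2\le0$ otherwise. The supremum can thus be restricted to point masses:
\begin{equation}\label{eq:env}
\psi^{[\lambda]}(t,x)=-\frac L2t^2+\max_{|s|\le r}\Big\{Lts-\frac L4s^2\Big\}+\max_{n\in\Z^d}\Big\{L\sigma_nt+a_n-\frac\kappa2\|x-n\|^2\Big\}.
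\end{equation}
The last maximum is finite, because
\begin{equation}\label{eq:sq}
a_n-\frac\kappa2\|x-n\|^2=\frac12x^\top Hx-\frac\kappa2(n-Bx)^\top B^{-1}(n-Bx).
\end{equation}
Since $\psi\le\psi^{[\lambda]}$, the function $\psi$ is finite as well.

\emph{Step 2: smoothness and periodicity.} By \eqref{eq:psi}, $\psi+\frac L2\|\zeta\|^2$ is a supremum of affine functions. Also,
\[
\psi(\zeta)-\frac L2\|\zeta\|^2=\sup_\pi\big\{\E_\pi\varrho-L\|\zeta-W/2\|^2\big\}
\]
is concave, because the expression in braces is jointly concave in $(\zeta,\pi)$. Hence $\psi$ is $L$-smooth.

Let $\omega=\psi+\frac L2t^2-\frac12z^\top Cz$. The identities $LI-M=LJB^{-1}$ and $L(B-J)=H$ give
\[
\frac12\bar n^\top M\bar n-\frac L2\|z-\bar n\|^2=\frac12z^\top Cz-\frac12(\bar n-BJ^{-1}z)^\top(LI-M)(\bar n-BJ^{-1}z).
\]
Both $\Xi$ and $\E_\pi a_n-\frac12\bar n^\top M\bar n$ are unchanged when $n$ is translated by an element of $2\Z^d$. By \eqref{eq:psi2}, $\omega$ is therefore periodic in $z$ with lattice $\Gamma=2JB^{-1}\Z^d$. It is periodic and $2L$-smooth in $z$, so $\nabla_z\omega$ is bounded uniformly in $t$. It is Lipschitz in $t$, because $|\partial_t\Xi|\le L(\alpha/2+r)$.

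\emph{Step 3: the second difference.} Completing the square in the definition of the envelope gives
\[
\psi^{[\lambda]}(t,x)=-\frac L2t^2+\frac12x^\top Hx+\max_y\Big\{\omega(t,Jx+y)-\frac12y^\top Ny\Big\}.
\]
Compare this with \eqref{eq:env} and \eqref{eq:sq}. If $Jx$ is uniform modulo $\Gamma$, then $\xi=Bx$ is uniform modulo $2\Z^d$. So for $|t|\le r/2$,
\[
\cM_\omega(t,N)=Lt^2+\E_\xi\,g_\xi(t),\qquad
g_\xi(t):=\max_{n\in\Z^d}\Big\{L\sigma_nt-\frac\kappa2\sum_i\frac{(n_i-\xi_i)^2}{B_{ii}}\Big\}.
\]
At $t=0$ the maximizer is the lattice point $n^0$ nearest to $\xi$. The variables $U_i=1-2|\xi_i-n_i^0|$ are independent and uniform on $[0,1]$. Moving $n_i^0$ to the second nearest integer reverses the sign of $\sigma_n$ and costs $\kappa U_i/(2B_{ii})$. Let $Y$ be the smallest of these $d$ costs.

Let $\tau>0$. At the point of $\{\tau,-\tau\}$ that has the sign of $\sigma_{n^0}$, we use $n^0$ as a competitor. At the other point, we use the better of $n^0$ and its cheapest neighbor. This gives
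\[
g_\xi(\tau)+g_\xi(-\tau)-2g_\xi(0)\ge(L\alpha\tau-Y)_+ .
\]
Since $\Pr(Y<y)=2y\tr B/\kappa+\mathcal O(y^2)$ as $y\downarrow0$, we obtain for small $\tau$
\[
\sD_\tau\cM_\omega(\cdot,N)\ge2L+\frac1{\tau^2}\int_0^{L\alpha\tau}\Pr(Y<y)\dd y=2L+\frac{L^2\alpha^2}\kappa\tr B-\mathcal O(\tau).
\]
Choose $\alpha$ close to $\beta$, and then $\tau$ small. The function $\tau^{-2}\omega(\tau t,\tau z)$ has all the required properties.
\end{proof}

The second lemma patches these cells together.

\begin{lemma}[Patching]\label{lem:patch}
Let $\lambda<L<L_+$ and $0<G<G_+$, and let $\Lambda_0$ be a real number smaller than $L+c\,\sS_{G/\kappa}(\bP)$. There is a loss $\ell(t,z)=-\frac L2t^2+g(t,z)$ in $\cL(L_+,G_+)$, with $g$ and $\nabla g$ bounded, such that $\sD_h\cV>\Lambda_0$ for some $h\in(0,1]$.
\end{lemma}

\begin{proof}
\emph{Step 1: a background loss.} We use Proposition~\ref{prop:dual}, whose proof is independent of this appendix. It provides a convex $u=\frac12\|\cdot\|^2+w$ with $w\in C_c^\infty$, $\|\nabla w\|\le G/\kappa$ and $L+c\int\Delta u\dd\bP>\Lambda_0$. After multiplying $w$ by a constant slightly below one, $B(x):=\nabla^2u(x)$ is positive definite. Define $J(x),C(x),N(x)$ by \eqref{eq:mat}.

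The map $T(x)=x+\frac\kappa\lambda\nabla w(x)$ has derivative $J(x)\succ(\kappa/L)I$. It is thus a diffeomorphism of $\R^d$, equal to the identity outside a compact set. Define $\ell_0\in C_c^\infty(\R^d)$ by
\[
\ell_0(T(x))=\kappa w(x)+\frac\lambda2\|T(x)-x\|^2 .
\]
Differentiation gives $\nabla\ell_0(T(x))=\kappa\nabla w(x)$ and $\nabla^2\ell_0(T(x))=C(x)$. In particular, $\ell_0$ is $G$-Lipschitz. The function $z\mapsto\ell_0(z)-\frac\lambda2\|z-x\|^2$ is strongly concave. Its maximum $\kappa w(x)$ is attained at $T(x)$, where its Hessian is $-N(x)$.

\emph{Step 2: insertion of the cells.} Fix $\delta\in(0,1)$. For each $x_0$, apply Lemma~\ref{lem:cell} to $B(x_0)$ and call the result $\omega_{x_0}$. By continuity, all $x$ in some open neighborhood $O_{x_0}$ of $x_0$ satisfy
\begin{equation}\label{eq:nbhd}
\|C(x)-C(x_0)\|<\delta,\qquad
\sD_1\cM_{\omega_{x_0}}(\cdot,N(x))>2L+c\,\Delta u(x)-\delta .
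\end{equation}
By inner regularity, there are finitely many disjoint compact sets $E_j\subset O_{x_j}$ whose union has $\bP$-measure at least $1-\delta$. Choose smooth functions $\chi_j:\R\times\R^d\to[0,1]$ with disjoint compact supports, such that $\chi_j$ is supported in $\R\times T(O_{x_j})$ and equals one near $\{0\}\times T(E_j)$. Write $\omega_j=\omega_{x_j}$, and let $\theta_j$ be uniform on its period cell. For $h\in(0,1]$, set
\[
\ell_{h,\theta}(t,z):=-\frac L2t^2+\ell_0(z)+h^2\sum_j\chi_j(t,z)\,\omega_j\Big(\frac th,\frac zh+\theta_j\Big).
\]

All estimates below are uniform in $\theta$. Each $\omega_j$ is Lipschitz, and periodic in $z$, so $\omega_j(t/h,\cdot)=\mathcal O(1+|t|/h)$. The last term of $\ell_{h,\theta}$ therefore has compact support and gradient $\mathcal O(h)$. Hence $\|\nabla_z\ell_{h,\theta}\|\le G+\mathcal O(h)$. The gradient of $\ell_{h,\theta}$ is locally Lipschitz, and almost everywhere on the support of $\chi_j$,
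\[
\nabla^2\ell_{h,\theta}=\diag\big(-L,C(T^{-1}z)\big)+\chi_j\nabla^2\omega_j+\mathcal O(h).
\]
The matrices $\diag(-L,C(x_j))$ and $\diag(-L,C(x_j))+\nabla^2\omega_j$ have norm at most $L$, and so do their convex combinations. By \eqref{eq:nbhd}, $\|\nabla^2\ell_{h,\theta}\|\le L+\delta+\mathcal O(h)$. Outside the supports the norm is at most $L$. Thus $\ell_{h,\theta}\in\cL(L_+,G_+)$ if $\delta$, and then $h$, are small.

\emph{Step 3: the value function.} Let $x\in E_j$ and $\tau\in\{-1,0,1\}$. At $t=h\tau$, the last term of $\ell_{h,\theta}$ is $\mathcal O(h^2)$ uniformly in $z$. By strong concavity, the maximizers defining $\ell_{h,\theta}^{[\lambda]}(h\tau,x)$ have the form $z=T(x)+hy$ with $y$ bounded. For small $h$ we have $\chi_j=1$ at such points, and Taylor's formula gives
\[
\ell_{h,\theta}^{[\lambda]}(h\tau,x)=\kappa w(x)-\frac L2h^2\tau^2+h^2\max_y\Big\{\omega_j\Big(\tau,\frac{T(x)}h+\theta_j+y\Big)-\frac12y^\top N(x)y\Big\}+\mathcal O(h^3).
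\]
The point $T(x)/h+\theta_j$ is uniform modulo the period lattice. Hence, by \eqref{eq:nbhd},
\[
\lim_{h\to0}\E_\theta\,\sD_h\ell_{h,\theta}^{[\lambda]}(\cdot,x)=-L+\sD_1\cM_{\omega_j}(\cdot,N(x))>L+c\,\Delta u(x)-\delta .
\]
For every $x\in\R^d$, weak convexity gives $\sD_h\ell_{h,\theta}^{[\lambda]}(\cdot,x)\ge-L_+$. Let $\cV_{h,\theta}$ be the value function of $\ell_{h,\theta}$. Fact~\ref{fact} and Fatou's lemma yield
\[
\liminf_{h\to0}\E_\theta\,\sD_h\cV_{h,\theta}\ge L+c\int\Delta u\dd\bP-\delta\big(1+L+L_++c\sup\Delta u\big).
\]
The right side exceeds $\Lambda_0$ for small $\delta$, so some $h$ and $\theta$ give the required loss.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}: lower bound}
Let $\lambda<L$ and $R=G/\lambda+G/L$. For $L'\in(\lambda,L)$, define $G'$ by $G'/\lambda+G'/L'=R$, so that $G'<G$. Apply Lemma~\ref{lem:patch} with $(L',G')$ in place of $(L,G)$, and with $(L_+,G_+)=(L,G)$. If $m>1$, let $t$ be the first coordinate of $\phi$. Since $\sD_h\cV\le\Lip(\nabla\cV)$, we get
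\[
\Lambda\ge L'+\frac{L'(L'-\lambda)}\lambda\,\sS_R(\bP).
\]
Letting $L'\uparrow L$ finishes the proof.\qed

\section{Proofs for Section \ref{sec:ref}}

\subsection*{Proof of Proposition \ref{prop:dual}}
Let $(A,b)$ be a dominating diffusion, and let $u=\frac12\|\cdot\|^2+w$ be a competitor in \eqref{eq:S}. Take a smooth cutoff $\chi:\R^d\to[0,1]$ with compact support that equals one on $\bB_1$, and put $\chi_k=\chi(\cdot/k)$. By approximation, \eqref{eq:FP} applies to $\chi_kw\in C_c^2$. Since $w$ is $R$-Lipschitz, $\nabla^2(\chi_kw)=\chi_k\nabla^2w+\mathcal O(1/k)$ uniformly. Also, $w\nabla\chi_k$ is uniformly bounded and vanishes on $\bB_k$. Therefore
\[
\int\chi_k\Delta u\dd\bP\le\int\chi_k\nabla^2u:\mathrm dA
=\int\chi_k\,\mathrm d(\tr A)-\int\chi_k\nabla w\cdot\mathrm db+o(1).
\]
Fatou's lemma gives
\begin{equation}\label{eq:weak}
\sS_R(\bP)\le\tr A(\R^d)+R\|b\|_{\rm TV}.
\end{equation}

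For the converse, consider continuous fields $M$ of symmetric matrices and $e$ of vectors that vanish at infinity, with the uniform norm. Define the concave function
\[
\Theta(M,e):=\sup\Big\{\int\Delta w\dd\bP:\ w\in C_c^\infty,\ I+M+\nabla^2w\succeq0,\ \|\nabla w+e\|\le R\Big\},
\]
with $\sup\emptyset=-\infty$. Clearly $d+\Theta(0,0)\le\sS_R(\bP)$. If $\Theta(0,0)=\infty$, both claims follow from \eqref{eq:weak}. Suppose that $\Theta(0,0)<\infty$. The choice $w=0$ shows that $\Theta\ge0$ near the origin, so $\Theta$ is continuous there and has a supergradient. By the Riesz representation theorem, the supergradient is a pair $(A_0,b)$ of finite measures.

Let $w\in C_c^\infty$. Let $M'\succeq0$, $0\le\chi\le1$ and $\|e'\|\le R$ be continuous and vanish at infinity. Then $w$ is feasible for $M=M'-\chi I-\nabla^2w$ and $e=e'-\nabla w$, so
\[
\int\Delta w\dd\bP\le\Theta(0,0)+\int(M'-\chi I-\nabla^2w):\mathrm dA_0+\int(e'-\nabla w)\cdot\mathrm db .
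\]
Multiplying $w$ by arbitrary real numbers shows that $A=I\bP+A_0$ and $b$ satisfy \eqref{eq:FP}. Multiplying $M'$ by large positive numbers shows that $A_0\succeq0$. Taking $w=0$ and $M'=0$, and optimizing over $\chi$ and $e'$, gives $\tr A_0(\R^d)+R\|b\|_{\rm TV}\le\Theta(0,0)$. Hence
\[
\tr A(\R^d)+R\|b\|_{\rm TV}\le d+\Theta(0,0)\le\sS_R(\bP).
\]
By \eqref{eq:weak}, equality holds throughout.\qed

\subsection*{Proof of Theorem \ref{thm:char}}
Proposition~\ref{prop:dual} gives the equivalence of (ii) and (iii), including the independence of $R$. Theorem~\ref{thm:main} shows that (ii) implies (i).

Suppose that (ii) fails, and fix $\lambda<L'<L''<L$. Apply Lemma~\ref{lem:patch} with $(L',G/2)$ in place of $(L,G)$. For each $k\ge1$, it gives a loss $\ell_k=-\frac{L'}2t^2+g_k\in\cL(L'',G)$, with $g_k$ and $\nabla g_k$ bounded, whose value function satisfies $\sD_{h_k}\cV_k>k$ for some $h_k\le1$.

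Let $\chi_k(t)\in[0,1]$ be a smooth cutoff with compact support that equals one on $[-1,1]$. Up to terms containing $\chi_k'$ or $\chi_k''$, the Hessian of $-\frac{L'}2t^2+\chi_kg_k$ is a convex combination of $\diag(-L',0)$ and $\nabla^2\ell_k$. This function is therefore $L$-smooth if $\chi_k$ varies slowly enough. Choose $t_k\to\infty$ so that the functions $\chi_k(\cdot-t_k)$ have disjoint supports, and put
\[
\ell(t,z)=-\frac{L'}2t^2+\sum_k\chi_k(t-t_k)\,g_k(t-t_k,z).
\]
Then $\ell\in\cL(L,G)$. On $|t-t_k|\le1$, its value function differs from $\cV_k(t-t_k)$ by an affine function. The second differences of $\cV$ are thus unbounded, and (i) fails.\qed

\subsection*{Proof of Proposition \ref{prop:bounds}}
(i) Let $0\le f\in C_c(\R^d)$ satisfy $\int f^d=|\bB_R|$. By Brenier's theorem \cite{Bre91}, there is an $R$-Lipschitz convex function $w$ on $\R^d$ whose gradient pushes $f^d\dd x$ to Lebesgue measure on $\bB_R$. By McCann's change of variables theorem \cite{McC97}, the absolutely continuous part of $\nabla^2w$ has determinant $f^d$ almost everywhere on $\{f>0\}$. The singular part is positive semidefinite, so the inequality of arithmetic and geometric means gives $\Delta w\ge d\cdot f$ as measures.

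Use $u=\frac12\|\cdot\|^2+w*\rho_\delta$ in \eqref{eq:S}, where $\rho_\delta$ is a mollifier, and let $\delta\to0$. This gives $\sS_R(\bP)\ge d+d\int f\dd\bP$. By homogeneity,
\[
\int f\dd\bP\le\frac{\sS_R(\bP)-d}{R\,d\,|\bB_1|^{1/d}}\,\|f\|_{L^d}\qquad\text{for all }0\le f\in C_c(\R^d).
\]
The claim follows from the duality between $L^d$ and $L^{d/(d-1)}$.

(ii) Apply \eqref{eq:weak} with $A=\bar p\,I\dd x$ and $b=D\bar p$.

(iii) Here $Dp=-\frac x{\|x\|}|Dp|$, and $|Dp|$ has no atom at the origin. For $w=R\sqrt{\|x\|^2+\delta^2}$, which is convex and $R$-Lipschitz, we have
\[
\int\Delta w\dd\bP=-\int\nabla w\cdot\mathrm dDp\longrightarrow R\|Dp\|_{\rm TV}\qquad(\delta\to0).
\]
This matches (ii).

(iv) Take $p$ proportional to $\log(1/|x_1|)$ on $[-\frac12,\frac12]^d$, and $w=R\sqrt{x_1^2+\delta^2}$. Then $\Delta w\ge R/(3\delta)$ on $\{|x_1|\le\delta\}$. So $\int\Delta w\dd\bP$ is at least a positive multiple of $\log(1/\delta)$ for $\delta\le\frac12$.\qed

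\section{Proofs for Section \ref{sec:alg}}

We first record a standard estimate for inexact gradient descent.

\begin{lemma}[Inexact descent]\label{lem:descent}
Suppose that $\cV$ is $\Lambda$-smooth and $\phi_{k+1}=\proj_\Phi(\phi_k-g_k/\Lambda)$, where $\|g_k-\nabla\cV(\phi_k)\|\le e$. Then $\mathcal R_K\le4\sqrt{\Lambda\mathcal G_0/K}+5e$.
\end{lemma}

\begin{proof}
Let $s_k=\phi_{k+1}-\phi_k$. The projection satisfies $-g_k-\Lambda s_k\in N_\Phi(\phi_{k+1})$, and hence $\langle g_k,s_k\rangle\le-\Lambda\|s_k\|^2$. Therefore
\[
\cV(\phi_{k+1})-\cV(\phi_k)\le-\frac\Lambda2\|s_k\|^2+e\|s_k\|\le-\frac\Lambda4\|s_k\|^2+\frac{e^2}\Lambda .
\]
Summing over $k$, we find $k<K$ with $\Lambda\|s_k\|\le2\sqrt{\Lambda\mathcal G_0/K}+2e$. For this $k$,
\[
\mathcal R_K\le\|\nabla\cV(\phi_{k+1})-g_k-\Lambda s_k\|\le2\Lambda\|s_k\|+e.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:elim}}
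The function $\cV-\cH(\cdot,\Q_{k+1})$ is nonnegative and $2\Lambda$-smooth on $\R^m$, and it is at most $\epsilon$ at $\phi_k$. Its gradient at $\phi_k$ thus has norm at most $2\sqrt{\Lambda\epsilon}$. Apply Lemma~\ref{lem:descent}.\qed

\subsection*{Proof of Lemma \ref{lem:lfd}}
For $f\in C(\cX)$, let $T_f(x)$ maximize $f(z)-\frac\lambda2\|z-x\|^2$ over $\cX$. Every maximizer is a subgradient at $x$ of the convex function
\[
x\mapsto\max_{z\in\cX}\big\{\langle x,z\rangle+f(z)/\lambda-\|z\|^2/2\big\}.
\]
By Proposition~\ref{prop:bounds}(i), $\bP$ has a density and $S>0$. So $T_f$ is unique $\bP$-almost everywhere, and the LFD is unique by Fact~\ref{fact}. We claim that for Lipschitz $g$,
\begin{equation}\label{eq:L1}
\int\|T_{f+g}-T_f\|\dd\bP\le\frac S\lambda\Lip(g).
\end{equation}
Fix a probability measure $\varsigma$ with support $\cX$. For $\delta>0$ and $s\in[0,1]$, set
\[
w_s(x):=\frac\delta\lambda\log\int\exp\Big(\frac{f(z)+sg(z)-\frac\lambda2\|z\|^2+\lambda\langle x,z\rangle}\delta\Big)\dd\varsigma(z).
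\]
This function is smooth and convex in $x$. Under the associated Gibbs measure, $\nabla w_s=\E z\in\bB_R$ and $\Delta w_s=\frac\lambda\delta\Var z$. Using $\frac12\|\cdot\|^2+w_s$ in \eqref{eq:S} gives $\int\Delta w_s\dd\bP\le S$. With $z'$ an independent copy of $z$,
\[
\|\partial_s\nabla w_s\|=\frac1{2\delta}\big\|\E[(z-z')(g(z)-g(z'))]\big\|\le\frac{\Lip(g)}\delta\Var z=\frac{\Lip(g)}\lambda\,\Delta w_s .
\]
Integrate over $s\in[0,1]$ and against $\bP$. As $\delta\to0$, $\nabla w_s$ converges boundedly to $T_{f+sg}$ wherever the maximizer is unique. This proves \eqref{eq:L1}.

Since $\Lip(\ell(\phi',\cdot)-\ell(\phi,\cdot))\le L\|\phi'-\phi\|$, the first estimate of the lemma follows. Next,
\[
\cH(\phi',\Q^*(\phi))-\cH(\phi,\Q^*(\phi))\le\cV(\phi')-\cV(\phi)\le\cH(\phi',\Q^*(\phi'))-\cH(\phi,\Q^*(\phi')).
\]
The map $\nabla_\phi\cH$ is $L$-Lipschitz in $\phi$, and $L$-Lipschitz in $\Q$ with respect to $\cW_1$. Both outer terms therefore equal $\langle\nabla_\phi\cH(\phi,\Q^*(\phi)),\phi'-\phi\rangle+\mathcal O(\|\phi'-\phi\|^2)$. This gives the gradient formula and the constant $\Lambda'$.

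Finally, let $g$ be $1$-Lipschitz, let $f=\ell(\phi,\cdot)$, and let $V(s)$ be the worst-case value for the loss $f+sg$. The same two-sided comparison gives $V'(s)=\int g\circ T_{f+sg}\dd\bP$, which is $(S/\lambda)$-Lipschitz by \eqref{eq:L1}. Hence
\[
\cH(\phi,\Q)+s\,\E_\Q g\le V(s)\le\cV(\phi)+s\,\E_{\Q^*(\phi)}g+\frac{Ss^2}{2\lambda}.
\]
Optimizing over $s$ and $g$, with Kantorovich--Rubinstein duality, gives the second estimate.\qed

\subsection*{Proof of Theorem \ref{thm:alt}}
Write $\Q^*=\Q^*(\phi_k)$ and $W=\cW_1(\Q_{k+1},\Q^*)$. For $y\in\bB_R$, the function $\|\cdot-y\|^2$ is $4R$-Lipschitz on $\bB_R$. By gluing couplings, $\cW_2^2(\cdot,\Q_k)$ is $4R$-Lipschitz with respect to $\cW_1$. Comparing $\Q_{k+1}$ with $\Q^*$ in the JKO step and using Lemma~\ref{lem:lfd}, we obtain
\[
\frac\lambda{2S}W^2\le\cV(\phi_k)-\cH(\phi_k,\Q_{k+1})\le\frac{2R}\gamma W+\epsilon .
\]
So $W\le4RS/(\lambda\gamma)+\sqrt{2S\epsilon/\lambda}$. The gradient error is at most $LW$, and Lemma~\ref{lem:descent} gives the upper bound.

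For the converse, take $m=d=1$, $\Phi=\R$ and $\cX=[-1,1]$. Let $\bP$ be uniform on $\cX$, and let $\ell(\phi,z)=\phi z+\frac32\lambda z^2$. Assumption~\ref{ass} holds with $L=R=1$, and $S=1$ by Proposition~\ref{prop:bounds}(iii). Since $\lambda\gamma\ge1$, the function
\[
z\mapsto\ell(\phi,z)-\frac\lambda2(z-x)^2-\frac1{2\gamma}(z-y)^2
\]
is strictly convex, with or without the last term. Glue optimal couplings of a candidate $\Q$ with $\bP$ and with $\Q_k$, and move $z$ to the better endpoint. This strictly increases the objective unless $\Q$ is supported on $\{-1,1\}$. All LFDs and all exact JKO updates are thus supported on $\{-1,1\}$.

Let $\Q^a$ be the law on $\{-1,1\}$ with mean $a$. The monotone coupling with $\bP$ sends $x$ to $1$ exactly when $x>-a$, which gives $\E[xz]=(1-a^2)/2$. Therefore
\[
\cH(\phi,\Q^a)=\phi a-\frac\lambda2a^2+\text{const},\qquad\cW_2^2(\Q^a,\Q^0)=2|a|.
\]
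In particular, $\cV'(\phi)=\phi/\lambda$ for $|\phi|\le\lambda$. Start from $\phi_0=1/\gamma\le\lambda$ and $\Q_0=\Q^0$. The JKO step maximizes $(a-|a|)/\gamma-\frac\lambda2a^2$, whose only maximizer is $a=0$. Then $\nabla_\phi\cH(\phi_0,\Q_1)=0$, so the iterates never move, while $\cV'(\phi_0)=1/(\lambda\gamma)$.\qed

\end{document}
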